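# Communication complexity of distributed ARX order estimation under cooperative excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan and Liu showed that $n$ sensors can jointly identify the orders of an ARX system when their pooled excitation outgrows the logarithm of the signal energy. We determine how many bits this cooperation requires at a given horizon $t$. The noise is Gaussian, the parameters are bounded, and the leading coefficients are bounded away from zero. The graph and the order bounds $p^*,q^*$ are fixed as $t\to\infty$. The energy is at most $R\ge2nt$ and the excitation is at least $\Lambda$, where $R,\Lambda$ are known and $\log R\ll\Lambda\ll t$. If $q^*\ge4$, $p^*\le q^*$ and $\Lambda\le R^{1/4}$, the optimal worst-case total is $\Theta(nq^*\log R)$ bits on every connected graph. For finite impulse response models with bounded inputs, $q^*\ge5$ and a large enough parameter set, it is $\Theta(Dq^*\log(t/\Lambda))$, where $D$ is the diameter. The lower bounds allow randomization, data-dependent schedules and any number of rounds. If $\Lambda\gg\log t\log R$, the first rate is also attained without knowing the order bounds.

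## 1. Introduction

Choosing the orders is a basic step in fitting an autoregressive model with exogenous inputs (ARX). For feedback systems, the theory builds on the condition of Lai and Wei [1], under which the smallest eigenvalue of the information matrix dominates the logarithm of the largest. Xie, Zhang and Guo [2] carried this condition over to distributed least squares. Gan and Liu [3] added a local information criterion and obtained consistent order estimates, even when no sensor is sufficiently excited by itself.

In [3], neighbors exchange real matrices at every step and for every candidate order, although the answer is only a pair of small integers. Under stronger excitation, parameter estimators with very low data rates are available [4, 5]. This raises the question of how far the communication in [3] can be reduced while its weak excitation condition is kept.

The closest lower bounds concern least squares with arbitrary regressors [6, 7]. For $n$ servers attached to a coordinator, $d$ parameters and $L$-bit entries, Ghadiri et al. [7] prove a bound $\widetilde\Omega(ndL)$ under a restriction on the number of rounds. They use the smoothing of the spherical Radon transform to show that accurate inner products are expensive; see also [8]. Exact incidence of integer points and lines is much cheaper [9]. These results do not settle the ARX problem, because its regressors are shifts of two scalar signals and cannot be chosen freely. As we show, this structure can change the answer.

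This paper makes three contributions, all under the assumptions of Section 2.

- For $q^*\ge4$ and $\Lambda\le R^{1/4}$, every protocol needs $\Omega(nq^*\log R)$ bits, with no restriction on rounds. A deterministic pass up a spanning tree uses $O(n(p^*+q^*)\log(R/\Lambda))$ bits.
- For $p^*=0$, $q^*\ge5$, bounded inputs and a large enough parameter set, the optimal cost is $\Theta(Dq^*\log(t/\Lambda))$. The diameter replaces the number of sensors, and sums of sinusoids already force the logarithm.
- Without order bounds, and with $\Lambda\gg\log t\log R$, one protocol handles all orders up to any fixed $m$ within $O(nm\log(R/\Lambda))$ bits.

Section 2 sets up the problem. Sections 3 and 4 treat known and unknown order bounds, and Section 5 concludes.

## 2. Problem Formulation

### 2.1. Some Preliminaries

We write $\log$ for the binary logarithm and $\|x\|_W^2=x^TWx$. The norm of a polynomial is the Euclidean norm of its coefficients, and $z$ acts on signals as the backward shift. Constants $c,C$ and the terms $O(\cdot),o(\cdot)$ in the proofs may depend on the graph, the order bounds and the number $\alpha$ below. They do not depend on $t$, the plant or the inputs.

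Four known results will be used.

**Lemma 2.1** ([10]). *Let $\varphi_k$ be $\mathscr F_k$-measurable, and let $w_{k+1}$ be $\mathscr F_{k+1}$-measurable, standard normal and independent of $\mathscr F_k$. Put $V=\sum_{k<t}\varphi_k\varphi_k^T$. For $\mu>0$, with probability at least $1-1/R$,*
$$\Big\|\sum_{k<t}\varphi_kw_{k+1}\Big\|^2_{(V+\mu I)^{-1}}\le\ln\det(I+V/\mu)+2\ln R .$$

**Lemma 2.2** ([11, 12]). *If $\Pi$ is the transcript of a two-party protocol on inputs $(X,Y)$, including its public coins, then $I(\Pi;X|Y)+I(\Pi;Y|X)$ is at most the expected number of bits exchanged.*

**Lemma 2.3** (Carathéodory; see [13]). *For a positive semidefinite $q\times q$ Toeplitz matrix $T$, there are at most $q$ points $z_l$ on the unit circle and weights $\rho_l>0$ such that $f^*Tf=\sum_l\rho_l|f(z_l)|^2$ for all polynomials $f$ of degree less than $q$.*

**Lemma 2.4** ([14]). *With public coins, two parties can compare two $N$-bit integers using $O(\log N)$ bits, with error probability at most $1/N$.*

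### 2.2. Observation and communication model

The network is a connected undirected graph with $n\ge2$ sensors and diameter $D$. As in [3], sensor $i$ observes
$$y_{k+1,i}=\sum_{l=1}^{p_0}b_ly_{k+1-l,i}+\sum_{l=1}^{q_0}c_lu_{k+1-l,i}+w_{k+1,i},$$
and all signals vanish for $k\le0$. The inputs are adapted. Each noise vector $(w_{k+1,i})_i$ is standard normal and independent of the past.

Let $\theta$ be the parameter vector, padded with zeros when necessary. The plant is *$\alpha$-regular* if $\|\theta\|\le1/\alpha$ and each of $b_{p_0},c_{q_0}$ that is present has modulus at least $\alpha$.

Let $\varphi_{k,i}(p,q)=(y_{k,i},\dots,y_{k-p+1,i},u_{k,i},\dots,u_{k-q+1,i})^T$, and define
$$V_i(p,q)=\sum_{k<t}\varphi_{k,i}\varphi_{k,i}^T,\qquad r_t=\sum_i\sum_{k\le t}(y_{k,i}^2+u_{k,i}^2),$$
$$\lambda_t(p,q)=\lambda_{\min}\Big(\sum_i\sum_{k\le t-D}\varphi_{k,i}\varphi_{k,i}^T\Big),\qquad\lambda_t(0,0)=\infty .$$

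**Assumption 2.1.** The sensors know deterministic sequences $R=R_t$ and $\Lambda=\Lambda_t$ with $R\ge2nt$, $\log R=o(\Lambda)$ and $\Lambda=o(t)$.

Each sensor knows only its own signals up to time $t$. A *protocol* exchanges bits over links, possibly using public and private coins, and sensor 1 then announces the orders. Its *cost* is the total number of bits, maximized over all data and coins.

Timing and silence carry no free information. Formally, for every set of sensors, the bits exchanged with its complement, followed by $O(1)$ closing bits containing the answer, must form the transcript of a two-party protocol. This covers every fixed schedule. It also covers data-dependent schedules in which the last recipient acts next and each self-delimiting message names its link.

The algorithms start from the local estimates
$$\hat\theta_i=(V_i+\mu I)^{-1}\sum_{k<t}\varphi_{k,i}y_{k+1,i},\qquad\mu\ge1 .$$
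They always satisfy $\|\hat\theta_i\|^2_{V_i+\mu I}\le\sum_{k\le t}y_{k,i}^2$. For $p\ge p_0$ and $q\ge q_0$, Lemma 2.1 shows that, outside an event of probability $n/R$, the bound $r_t\le R$ implies
$$\|\hat\theta_i-\theta\|^2_{V_i+\mu I}\le C_\alpha\big((p+q)\log R+\mu\big)\quad\text{for all }i.\tag{2.1}$$
Here $C_\alpha$ depends only on $\alpha$.

## 3. Case I: Upper bounds on the orders are available

Suppose that $p_0\le p^*$ and $q_0\le q^*$. The cooperative excitation condition of [3], taken at the horizon, is the event
$$\mathcal A_t=\{r_t\le R,\ \lambda_t(p_0,q^*)\ge\Lambda,\ \lambda_t(p^*,q_0)\ge\Lambda\}.$$
The *error* of a protocol is the supremum of $\mathbb P(\text{wrong orders},\ \mathcal A_t)$ over all $\alpha$-regular plants and all inputs. Fix $\varepsilon\in(0,1/2)$, and let $B_t$ be the least cost of a protocol with error at most $\varepsilon$. Define $B_t^{\rm bd}$ in the same way for inputs with $|u_{k,i}|\le1$.

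**Remark 3.1.** We require the answer to be correct at the horizon where the excitation is present. Convergence alone imposes no rate of communication, since a network may process old data arbitrarily slowly.

Put $d=p^*+q^*$ and
$$\mu=\Lambda\big/\min\{\sqrt{\Lambda/\log R},\ \log(t/\Lambda)\},\qquad a_t=\sqrt{\mu\Lambda}.\tag{3.1}$$
Then $\log R\ll\mu\ll a_t\ll\Lambda$. Also $\log(R/\mu)\sim\log(R/\Lambda)$ and $\log(t/\mu)\sim\log(t/\Lambda)$.

**Algorithm 3.1.** Fix a spanning tree rooted at sensor 1, and work at order $(p^*,q^*)$.

*Step 1 (Local estimation).* Sensor $i$ forms the pair $(V_i+\mu I,\hat\theta_i)$. If its own energy exceeds $R$, it aborts the protocol.

*Step 2 (Fusion).* Each sensor combines its own pair with those received from its children. If these pairs are $(W_l,\vartheta_l)$, it computes
$$W=\sum_lW_l,\qquad\vartheta=W^{-1}\sum_lW_l\vartheta_l .$$
Unless it is the root, it encodes $(W,\vartheta)$ by Lemma 3.1 and sends the result to its parent.

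*Step 3 (Order estimation).* The root computes $J(p,q)=\min\|x-\vartheta\|_W^2$ over vectors $x$ that use only the first $p$ output lags and $q$ input lags. It returns the least $p$ with $J(p,q^*)\le a_t$ and the least $q$ with $J(p^*,q)\le a_t$.

The encoding is a rounded Arnoldi process. It uses the shift structure to avoid sending $d^2$ long numbers. For a vector $x$ whose entries at the oldest lags vanish, let $Zx$ be obtained by moving each entry to the next older lag of the same signal.

**Lemma 3.1.** *Suppose that $c\mu I\preceq W\preceq CR\,I$, that $\|Zx\|_W\le C\|x\|_W$ on the domain of $Z$, and that $\|\vartheta\|_W^2\le CR$. Then $(\frac32+o(1))\,d\log(R/\mu)$ bits describe a pair $(\tilde W,\tilde\vartheta)$ with*
$$W/2\preceq\tilde W\preceq2W,\qquad\|\tilde\vartheta-\vartheta\|_W^2=O(\mu).$$

*Proof.* Label each coordinate by the number of older lags of the same signal. List the coordinates by decreasing label, with outputs first in ties. The map $Z$ preserves this order.

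Let $\psi_1,\dots,\psi_d$ be the $W$-orthonormal basis given by Gram–Schmidt. Let $\pi_j>0$ be the $j$th entry of $\psi_j$, so that $\pi_j\le C/\sqrt\mu$. We transmit, in turn, vectors $x_j$ supported on the first $j$ coordinates with $\|x_j-\psi_j\|_W\le1/(10d)$. The $j$th entry of such a vector is at least $0.9\pi_j$.

If $j$ is the newest lag of a signal, let $v_j$ be the $j$th unit vector divided by $\sqrt R$. Otherwise let $v_j=Zx_{j'}$, where $j'$ is the preceding lag of that signal. The receiver knows $v_j$. It is supported on the first $j$ coordinates, and $\|v_j\|_W\le C$. Hence, with $\varrho_j=v_j^TW\psi_j\in(0,C]$,
$$\psi_j=\varrho_j^{-1}\Big(v_j-\sum_{l<j}g_lx_l\Big),\qquad g_l=O(1).$$
Round the $j$ coefficients of $v_j,x_1,\dots,x_{j-1}$ in this formula to a sufficiently fine fixed grid. This defines $x_j$ and takes at most $d\log(C/\varrho_j)+O(1)$ bits.

For a newest lag, $\varrho_j^{-1}=\sqrt R\,\pi_j$. For any other lag, $\varrho_j^{-1}\le\pi_j/(0.9\pi_{j'})$. The product of the $\varrho_j^{-1}$ along one signal therefore telescopes to $O(\sqrt{R/\mu})$. There are at most two signals, so all the $x_j$ together take $d\log(R/\mu)+O(1)$ bits. Announcing the block lengths adds $O(\log\log(R/\mu))$ bits.

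Let $X=[x_1,\dots,x_d]$. The singular values of $W^{1/2}X$ lie in $[0.9,1.1]$, so we may take $\tilde W=(XX^T)^{-1}$. The coordinates of $\vartheta$ in the basis $(x_j)$ are $O(\sqrt R)$. Rounding them to multiples of $\sqrt\mu$ takes another $\frac d2\log(R/\mu)+O(1)$ bits. ∎

**Theorem 3.2.** *Under Assumption 2.1, the error of Algorithm 3.1 tends to zero, and*
$$B_t\le\big(\tfrac32+o(1)\big)(n-1)(p^*+q^*)\log(R/\Lambda).$$

*Proof.* The identity $(Zx)^T\varphi_{k,i}=x^T\varphi_{k-1,i}$ and the zero initial conditions give $\|Zx\|_{V_i+\mu I}\le\|x\|_{V_i+\mu I}$. For every $x$, the fusion step satisfies
$$\|\vartheta-x\|_W^2\le\sum_l\|\vartheta_l-x\|_{W_l}^2,\tag{3.2}$$
because the difference of the two sides is $\sum_l\|\vartheta_l-\vartheta\|^2_{W_l}$.

By induction from the leaves, each fused matrix is within a factor $2^n$ of the sum of $V_i+\mu I$ over its subtree. Together with (3.2) at $x=0$, this gives the hypotheses of Lemma 3.1 at every sensor. The cost bound follows.

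Now assume $\mathcal A_t$ and (2.1). Taking $x=\theta$ in (3.2) gives $\|\vartheta-\theta\|_W^2=O(\mu)$ at the root. Hence $J(p_0,q^*)=o(a_t)$.

If $x$ has order $(p,q^*)$ with $p<p_0$, then $x-\theta$ is supported on the model $(p_0,q^*)$ and has norm at least $\alpha$. Thus $\|x-\theta\|_W^2\ge2^{-n}\alpha^2\Lambda$, and $J(p,q^*)\ge c\Lambda>a_t$ for large $t$. The same argument applies to $q$. ∎

**Remark 3.2.** On the same event, the minimizer defining $J(p_0,q_0)$ is within $O(\sqrt{\mu/\Lambda})$ of $\theta$. The root therefore estimates the parameters as well.

The lower bounds rest on a problem about points and lines in $\mathbb R^3$. Alice has a *line* $X=(\beta,m)$, uniform on $[0,1]^2\times[0,1]^2$. Bob has a *point*
$$Y=(s,\eta),\qquad\eta=\beta+sm+\tau e,$$
where $s$ is uniform on $[2,3]$ and independent of $X$. We call $e\in\{0,1\}^2$ the *offset*.

Take $K$ independent such pairs. Under $\mathbb P_0$ all offsets are zero. Under $\mathbb P_{j,e}$ the $j$th offset is $e$ and the others are zero.

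The next proof combines a Radon-type smoothing estimate, as in [7], with the direct-sum method for information cost [11, 12, 15]. The passage from smoothing to information is in the spirit of [16].

**Lemma 3.3.** *Fix $e,e'\in\{0,1\}^2$. Suppose that, for every $j$, the transcript laws of a two-party protocol under $\mathbb P_{j,e}$ and $\mathbb P_{j,e'}$ have total variation distance at least $\Delta$. Then, as $\tau\to0$, its expected length under $\mathbb P_0$ is at least $(\Delta-o(1))K\log(1/\tau)$.*

*Proof. Step 1: smoothing.* Let $K=1$, and write $\mathbb P_e=\mathbb P_{1,e}$. We claim that, with Lebesgue $L^2$ norms,
$$|\mathbb E_ef(X)h(Y)-\mathbb E_0f(X)h(Y)|\le C\sqrt\tau\,\|f\|_2\|h\|_2.\tag{3.3}$$
Extend $f$ by zero, and take Fourier transforms in $\beta$ and $\eta$. The difference equals
$$\int_{\mathbb R^2}(e^{2\pi \mathrm i\tau\xi\cdot e}-1)\int_{[0,1]^2}\overline{\hat f(\xi,m)}\,H_\xi(\xi\cdot m)\,dm\,d\xi,$$
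where $H_\xi(v)=\int_2^3\hat h(s,\xi)e^{2\pi \mathrm isv}ds$.

Every chord of the unit square has length at most $\sqrt2$. Plancherel's identity therefore gives
$$\int_{[0,1]^2}|H_\xi(\xi\cdot m)|^2dm\le\sqrt2\,\|\xi\|^{-1}\|\hat h(\cdot,\xi)\|_2^2 .$$
Since $\min(1,\tau\|\xi\|)\|\xi\|^{-1/2}\le\sqrt\tau$, Cauchy–Schwarz and Plancherel prove (3.3).

*Step 2: information in one pair.* Keep $K=1$ and fix the public coins. A transcript $\pi$ has conditional probability $f(x)h(y)$, where $f,h$ take values in $[0,1]$ and depend on $\pi$. Put
$$\bar h(x)=\mathbb E_0[h(Y)|X=x],\qquad\bar f(y)=\mathbb E_0[f(X)|Y=y].$$
For the realized transcript, define
$$\iota_1=\log\frac{f(X)}{\bar f(Y)},\qquad\iota_2=\log\frac{h(Y)}{\bar h(X)} .$$
Under $\mathbb P_0$ their means are $I(\Pi;X|Y)$ and $I(\Pi;Y|X)$. Moreover $\mathbb E_02^{-\iota_r}\le1$, so $\mathbb P_0(\iota_r<-v)\le2^{-v}$ for $r=1,2$.

Let $L=\log(1/\tau)-6\log\log(1/\tau)$. Discard all $y$ at which the $\mathbb P_0$-density of $Y$ is below $1/L$. They have probability at most $16/L$.

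For fixed $\pi$, partition the $x$ with $f\bar h>0$ into cells $E$ according to $(k,l')=(\lfloor\log f\rfloor,\lfloor\log\bar h\rfloor)$. Partition the remaining $y$ with $h\bar f>0$ into cells $F$ according to $(l,k')=(\lfloor\log h\rfloor,\lfloor\log\bar f\rfloor)$. Then
$$\|f1_E\|_2^2\le2^{k+1-l'}\,\mathbb P_0(\pi,X\in E),\qquad\|h1_F\|_2^2\le L\,2^{l+1-k'}\,\mathbb P_0(\pi,Y\in F).$$

Call $(E,F)$ *good* if $k-k'$ and $l-l'$ are both at least $-L-1$ and their sum is at most $L+2$. Each cell belongs to $O(L^2)$ good pairs. The arithmetic–geometric mean inequality yields
$$\sum_{\rm good}\|f1_E\|_2\|h1_F\|_2\le CL^{5/2}2^{L/2}\,\mathbb P_0(\pi).$$
Apply (3.3) to each good pair and drop all other contributions, which are nonnegative. This gives
$$\min\{\mathbb P_e(\pi),\mathbb P_{e'}(\pi)\}\ge\mathbb P_0(\pi,\text{ good pair})-C\sqrt\tau L^{5/2}2^{L/2}\,\mathbb P_0(\pi).$$
The coefficient of $\mathbb P_0(\pi)$ is $O(L^{-1/2})$.

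The realized pair is good whenever $Y$ is retained, $\iota_1,\iota_2\ge-L$ and $\iota_1+\iota_2\le L$. Summing over $\pi$ shows that $\mathbb P_0(\iota_1+\iota_2>L)$ is at least the total variation distance minus $O(L^{-1/2})$. The negative parts of $\iota_1,\iota_2$ have bounded means. Averaging over the public coins, we obtain
$$I(\Pi;X|Y)+I(\Pi;Y|X)\ge(\Delta-o(1))\log(1/\tau).\tag{3.4}$$

*Step 3: direct sum.* Given one pair, place it in position $j$ and draw $X_{<j},Y_{>j}$ publicly. Alice draws $X_{>j}$ and Bob draws $Y_{<j}$ privately, from their conditional laws under $\mathbb P_0$. Then (3.4) bounds from below the quantity
$$I(\Pi;X_j|X_{<j},Y_{\ge j})+I(\Pi;Y_j|X_{\le j},Y_{>j}).$$
By independence of the pairs, this is at most $I(\Pi;X_j|X_{<j},Y)+I(\Pi;Y_j|X,Y_{>j})$. Sum over $j$, and apply the chain rule and Lemma 2.2. ∎

The hard plants will have $p_0=0$. We write them as $y_{k+1,i}=\theta(z)u_{k,i}+w_{k+1,i}$, so that $q_0=\deg\theta+1$. For a polynomial $F$, put
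$$\mathcal E(F)=\sum_i\sum_{k\le t-D}(F(z)u_{k,i})^2 .$$

**Lemma 3.4.** *Let $\|\theta\|=O(1)$, and let the inputs be deterministic with total energy $o(R)$. Suppose that, for some $c_0>0$, we have $\mathcal E(F)/\Lambda\to\infty$ uniformly over all real $F$ such that*
$$\deg F<p^*+q^*,\quad\|F-f\|\le c_0\ \text{ for some }f\text{ with }\deg f<q^*,\ \tfrac12\le\|f\|\le1.\tag{3.5}$$
*Then, with probability tending to one, $r_t\le R$ and $\lambda_t(p^*,q^*)\ge\Lambda$. In particular, $\mathbb P(\mathcal A_t)\to1$.*

*Proof.* The noise energy is $nt(1+o_P(1))$, which gives the bound on $r_t$.

Let $\deg g<p^*$, $\deg f<q^*$ and $\|g\|^2+\|f\|^2=1$. Then $gy+fu=gw+Fu$, where $F=f+zg\theta$. View these signals as vectors indexed by $i$ and $k\le t-D$. The vectors $Fu$ lie in a deterministic subspace of dimension at most $d$, and the projection of $gw$ on it has norm $O_P(1)\|g\|$. Also, with probability tending to one, $\|gw\|^2\ge t\|g\|^2/2$ for all $g$. Hence, with probability tending to one,
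$$\|gy+fu\|^2\ge t\|g\|^2/4+\mathcal E(F)/2\quad\text{for all }g,f.$$
If $\|g\|$ exceeds a suitable constant, the first term exceeds $\Lambda$. Otherwise (3.5) holds and the second term does. Finally, passing to a principal submatrix cannot decrease the least eigenvalue. ∎

We can now prove the main lower bound. In its construction, sensor 1 misses a single direction in parameter space. Exactly one other sensor observes that direction, and finding it requires testing the points of every sensor. Summing over cuts under a common input law is a standard device [17].

**Theorem 3.5.** *Under Assumption 2.1, let $q^*\ge4$, $\alpha\le1/2$ and $\Lambda\le R^{1/4}$. For every $p^*\ge0$ and every connected graph,*
$$B_t\ge(1-2\varepsilon-o(1))\,\frac{n-1}{12}\Big\lfloor\frac{q^*-1}{3}\Big\rfloor\log\frac R{\Lambda^3}.$$

*Proof.* Write $q=q^*$, $K=\lfloor(q-1)/3\rfloor$ and $\omega=\log R$. Set
$$\gamma=\sqrt{R/\omega},\qquad\delta=(\omega R)^{-1/6},\qquad\tau=\omega^2\delta\sqrt\Lambda .$$
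Then $\delta\ll\tau\to0$, $\gamma2^{-t}\to0$, and
$$\gamma\delta^3=1/\omega,\qquad\gamma\delta^2\tau=\omega\sqrt\Lambda,\qquad\log(1/\tau)\sim\tfrac16\log(R/\Lambda^3).$$

*Step 1: the input signals.* Let $A$ be a real monic polynomial of bounded degree with roots in $c\le|z|\le1/4$. Let $\ell_A(F)$ be the coefficient of $z^{\deg A-1}$ in $F\bmod A$, and put
$$u^A_k=\gamma\,\ell_A(z^{t-k}),\qquad1\le k\le t .$$
For $\deg F<k\le t$ we have $F(z)u_k^A=\gamma\ell_A(z^{t-k}F)$. For $F$ of bounded degree, it follows that
$$\begin{aligned}\sum_{k\le t}(Fu_k^A)^2&\le C\gamma^2\big(\|F\bmod A\|^2+4^{-t}\|F\|^2\big),\\ \sum_{k\le t-D}(Fu_k^A)^2&\ge c\gamma^2\|F\bmod A\|^2.\end{aligned}\tag{3.6}$$
The upper bound uses $\|z^l\bmod A\|\le C2^{-l}$. For the lower bound, the numbers $\ell_A(z^{D+l}F)$ with $0\le l<\deg A$ determine $z^DF\bmod A$ through a bounded unit triangular system. Multiplication by $z$ has a bounded inverse modulo $A$.

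*Step 2: the plant.* Fix distinct nonzero reals $z_1,\dots,z_K$. Fix also a monic $G_0$ of degree $q-1-3K$ whose roots are real, nonzero and different from the $z_j$. Take all these numbers of modulus at most $1/(20q)$.

Sensor 1 holds $K$ lines $(\beta_j,m_j)$. Each sensor $i\ge2$ holds a point $(s_{ij},\eta_{ij})$ for each line, with the $s_{ij}$ independent. Writing $\zeta_j=z-z_j$, define
$$\begin{aligned}G_j&=\zeta_j^3-\delta m_{j,1}\zeta_j^2-\delta^2\beta_{j,1}\zeta_j, & G&=G_0G_1\cdots G_K,\\ H_j&=\delta m_{j,2}\zeta_j^2+\delta^2\beta_{j,2}\zeta_j,\\ A_{ij}&=\zeta_j^2-\delta s_{ij}\zeta_j+\delta^2(s_{ij}^2-\eta_{ij,1}), & A_i&=A_{i1}\cdots A_{iK}.\end{aligned}$$
Sensor 1 has input $u^G$, and sensor $i\ge2$ has input $u^{A_i}$.

For $v\in\{0,1\}$, *experiment $(i,j,v)$* gives the point $(i,j)$ the offset $(1,v)$ and all other points the offset zero. Its plant is
$$\theta=z^{q-2}+\sum_{l=1}^KH_l\,G/G_l+vG .$$
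The middle sum is $O(\delta)$ and has degree at most $q-2$. For large $t$, $\|G-z^{q-1}\|\le0.11$. So the plant is $\frac12$-regular, with orders $(0,q-1+v)$.

*Step 3: local simulation.* Consider any point, with offset $e$, and drop its indices. Modulo its quadratic,
$$\zeta^2\equiv\delta s\zeta+O(\delta^2),\qquad\zeta^3\equiv\delta^2\eta_1\zeta+O(\delta^3).$$
If the point belongs to line $l$, this gives
$$G_l\equiv\delta^2\tau e_1\zeta+O(\delta^3),\qquad H_l\equiv\delta^2(\eta_2-\tau e_2)\zeta+O(\delta^3).\tag{3.7}$$

For any bounded polynomial $Q$ of bounded degree, $\zeta Q\equiv Q(z_l)\zeta+O(\delta)$. Moreover $(G/G_l)(z_l)=\chi_l+O(\delta)$, where
$$\chi_l=G_0(z_l)\prod_{l'\ne l}(z_l-z_{l'})^3\ne0 .$$
Each term $H_{l'}G/G_{l'}$ with $l'\ne l$ contains $G_l$ and a factor $O(\delta)$, so its remainder is $O(\delta^3)$. Every offset in the experiment satisfies $ve_1=e_2$. Therefore
$$\theta\equiv z^{q-2}+\chi_l\delta^2\eta_2\zeta+O(\delta^3).\tag{3.8}$$

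Each sensor now simulates its outputs, using its own noise and a substitute plant.

- Sensor 1 uses $\theta\bmod G$, which depends only on the lines.
- Every other sensor uses the polynomial of degree less than $2K$ that satisfies its $K$ congruences (3.8) without the error terms. This depends only on its own points.

A sensor's $K$ quadratics have mutually separated roots, so the Chinese remainder map is bounded. By (3.6), the simulated and true output means differ in Euclidean norm by $O(\gamma\delta^3+\gamma2^{-t})=o(1)$. The two Gaussian laws are therefore at total variation distance $o(1)$. The simulation rule is the same in all experiments, and it is also defined when all offsets vanish.

*Step 4: excitation.* Fix the lines and points of experiment $(i,j,v)$. The input energy is $O(\gamma^2)=o(R)$. Take $F$ as in (3.5), with $c_0$ small, and divide: $F=QG+F_0$. If $f_*$ is the coefficient of $z^{q-1}$ in $f$, then $Q=f_*+O(c_0)$.

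Let $c_1$ be a small constant. If $\|F_0\|\ge c_1\delta^2\tau$, then (3.6) at sensor 1 gives $\mathcal E(F)\ge c\omega^2\Lambda$.

Otherwise $f=f_*G+O(c_0)+o(1)$, so $|f_*|\ge1/4$ and $|Q(z_j)|\ge1/8$. By (3.7),
$$F\equiv Q(z_j)\chi_j\delta^2\tau\zeta_j+O(\delta^3+c_1\delta^2\tau)\pmod{A_{ij}}.$$
Hence $\|F\bmod A_i\|\ge c\delta^2\tau$, and (3.6) at sensor $i$ gives the same bound on $\mathcal E(F)$. Lemma 3.4 shows that $\mathbb P(\mathcal A_t)\to1$.

*Step 5: counting bits.* Run a protocol of error at most $\varepsilon$ on the simulated data. In experiment $(i,j,v)$ it reveals $v$ with probability at least $1-\varepsilon-o(1)$.

Fix $i\ge2$ and let Bob play sensor $i$. Alice holds the lines, draws the points of the other sensors privately, and plays the rest of the network. Lemma 3.3 applies with $e=(1,0)$, $e'=(1,1)$ and $\Delta=1-2\varepsilon-o(1)$.

Thus, when all offsets vanish, the links at sensor $i$ carry at least $(1-2\varepsilon-o(1))K\log(1/\tau)$ bits in expectation. This law of the data does not depend on $i$. Summing over $i=2,\dots,n$ counts each link at most twice, which proves the theorem. ∎

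**Remark 3.3.** If also $p^*\le q^*$, Theorems 3.2 and 3.5 give
$$\frac{1-2\varepsilon}{288}-o(1)\le\frac{B_t}{(n-1)q^*\log R}\le3+o(1).$$
This includes the example in [3] with polynomial energy and excitation $(\log t)^{1+s}$, $s>0$.

The inputs in this proof grow geometrically towards the horizon. The next theorem shows that, for finite impulse response models, the factor $n$ needs unbounded inputs, whereas the logarithm does not.

**Theorem 3.6.** *Let Assumption 2.1 hold.*

*(a) For $q^*\ge5$ there is $\alpha_0(q^*)>0$ such that, for $\alpha\le\alpha_0$ and every $p^*\ge0$,*
$$B_t\ge B^{\rm bd}_t\ge(1-2\varepsilon-o(1))\,\frac D4\Big\lfloor\frac{q^*+1}6\Big\rfloor\log\frac t\Lambda .$$

*(b) If $p^*=0$, then $B_t^{\rm bd}\le(\frac32+o(1))\,Dq^*\log(t/\Lambda)$.*

*Proof of (a).* Put $q=q^*$, $N=\lceil q/2\rceil$ and $K=\lfloor N/3\rfloor=\lfloor(q+1)/6\rfloor$. Set
$$\omega=\log(t/\Lambda),\qquad\gamma=1/\omega,\qquad\tau=\delta=\omega(\Lambda/t)^{1/4}.$$
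Only the first components of $\beta_j,m_j,\eta_j,e_j$ are used, and we denote them by the same letters.

*Step 1: the nodes.* Fix distinct $x_1,\dots,x_K$ and $N-3K$ further points in $(-1,1)$. Alice's nodes are the $x_j$, the $x_j+\delta$ and the further points. Bob's nodes are $x_j+\delta\sigma_j$, with $\sigma_j$ chosen below. The three nodes near $x_j$ form cluster $j$.

Let $U_j$ and $S_j$ be the monic polynomials whose roots are, respectively, Alice's and Bob's nodes outside cluster $j$. Put
$$S_j^0=S_j(x_j),\qquad S_j^1=S_j(x_j+\delta),\qquad g_j=\frac{1-\sigma_j}{S_j^0}+\frac{\sigma_j}{S_j^1}.$$
Bob chooses $\sigma$ so that $\sigma_j/(S_j^1g_j)=s_j$ for all $j$. On $[1.5,3.5]^K$, the left side is $\sigma_j+O(\delta)$ in the $C^1$ norm. The contraction principle gives a solution $\sigma=s+O(\delta)$. Both $|g_j|$ and $1/|g_j|$ are bounded.

*Step 2: the plant.* With $\xi=(x-x_j)/\delta$, define
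$$T_j(x)=\delta\Big[\frac{(1-\xi)\beta_j}{S_j^0}+\frac{\xi(\beta_j+m_j)}{S_j^1}\Big]+e_jg_j\frac{\delta^2\xi(\xi-1)}{\sigma_j(\sigma_j-1)},\qquad P=\sum_jT_jU_jS_j .$$
The coefficients of $P$ are bounded, and $P$ vanishes at the further points. At the other nodes,
$$P(x_j)=\delta\beta_jU_j(x_j),\qquad P(x_j+\delta)=\delta(\beta_j+m_j)U_j(x_j+\delta),$$
$$P(x_j+\delta\sigma_j)=\delta g_j\eta_j\,(U_jS_j)(x_j+\delta\sigma_j).$$
So each player knows $P$ at that player's own nodes.

If all offsets vanish, then $\deg P\le N-2$. If exactly one equals 1, then $\deg P=N-1$ and the leading coefficient is bounded away from zero. For a large constant $H$, take
$$\theta(z)=Hz^{q-2}+z^{q-N}P\big((z+z^{-1})/2\big).$$
This is a polynomial because $q\ge2N-1$. It has $q_0=q-1$ in the first case and $q_0=q$ in the second. In both cases it is $\alpha_0$-regular for some $\alpha_0(q)>0$.

*Step 3: the inputs.* Place Alice and Bob at two sensors at distance $D$. Each uses the input $u_k=\gamma\sum_x\cos(k\arccos x)$, summed over that player's nodes. All other inputs are zero. For large $t$ the inputs are bounded by 1, and their energy is $o(t)$.

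After the first $q$ steps, a player's output means depend only on the values of $P$ at that player's nodes. Using this steady-state formula from the start changes the means by $O(\gamma)$ in norm. Hence the players can simulate the data within total variation distance $o(1)$.

The $2N$ points $e^{\pm\mathrm i\arccos x}$ are $c\delta$-separated, and they lie in well separated groups of at most three. Let $A$ be the monic polynomial with these roots. Since $t\delta\to\infty$, the corresponding exponentials are asymptotically orthogonal. Together with Lagrange interpolation, this gives
$$\mathcal E(F)\ge c\gamma^2t\max_{A(z)=0}|F(z)|^2\ge c\gamma^2t\delta^4\|F\bmod A\|^2 .$$
For $F$ as in (3.5), we have $F\bmod A=f+O(c_0)$, because $\deg A\ge q$. So $\mathcal E(F)\ge c\omega^2\Lambda$, and Lemma 3.4 applies.

*Step 4: counting bits.* For $l=0,\dots,D-1$, let Alice play all sensors within distance $l$ of her own, and let Bob play the rest. Apply Lemma 3.3 with $e=(0,0)$ and $e'=(1,0)$. Under $\mathbb P_0$, this cut carries at least $(1-2\varepsilon-o(1))K\log(1/\delta)$ bits in expectation. The $D$ cuts share no link, and $\log(1/\delta)\sim\frac14\log(t/\Lambda)$. This proves (a).

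*Proof of (b).* Write $q=q^*$, and assume $\mathcal A_t$ and (2.1). Sensor $i$ extends its input by zeros after time $t-1$. The full Gram matrix $T_i$ of the extended signal is Toeplitz, and $0\preceq T_i-V_i\preceq q^2I$.

By Lemma 2.3, the sensor obtains at most $q$ equations for an unknown polynomial $x$ of degree less than $q$:
$$\sqrt{\rho_l}\,x(z_l)=\sqrt{\rho_l}\,\hat\theta_i(z_l).$$
The equations of all sensors together have least singular value at least $\sqrt\Lambda$. By (2.1), their residual at $\theta$ is $O(\sqrt\mu)$, and the values $\hat\theta_i(z_l)$ are at most a known constant in modulus. A sensor aborts if this last bound fails.

Let $M=\lceil\sqrt{t/\mu}\,\rceil$. Delete the equations with $\rho_l<\mu$, and round each remaining weight down to $\mu$ times a power of two. Round $z_l$ to an $M$th root of unity, and round the value to accuracy $1/M$. Since $\rho_l\le t$, the least singular value is still at least $c\sqrt\Lambda$, and the residual is still $O(\sqrt\mu)$.

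Sensor 1 collects the weights, using $O(\log\log M)$ bits. It then learns each distance $|z_l-z_{l'}|$ up to a constant factor. A binary search over dyadic scales does this with $O(\log\log M)$ comparisons of $O(\log M)$-bit integers. By Lemma 2.4, the total is $O((\log\log M)^2)$ bits, with error probability $o(1)$.

The determinant of any $q$ equations has modulus $\prod\sqrt{\rho_l}\prod_{l<l'}|z_l-z_{l'}|$. Sensor 1 can therefore select $q$ equations whose determinant is within a constant factor of the largest. By Cramer's rule, every other row is a combination of the selected rows with bounded coefficients; this is the usual maximal-volume argument. The selected system thus has least singular value at least $c\sqrt\Lambda$.

Only these $q$ equations are sent in full. Each takes $3\log M+O(1)$ bits and crosses at most $D$ links. Their solution is $\theta+O(\sqrt{\mu/\Lambda})$, and the position of its last coefficient of modulus at least $\alpha/2$ gives $q_0$. ∎

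## 4. Case II: No upper bound on the orders is available

Let $m_0=\max(p_0,q_0)$ and $h=\lceil\log t\rceil$. Following the second excitation condition of [3], we use the event
$$\mathcal A_t'=\{r_t\le R,\ \lambda_t(m_0,m_0)\ge\Lambda\}.$$

**Assumption 4.1.** Assumption 2.1 holds, and $h\log R=o(\Lambda)$.

Define $\mu$ and $a_t$ by (3.1), with $h\log R$ in place of $\log R$.

**Algorithm 4.1.** Each sensor privately computes its estimate $\hat\theta_i^h$ of order $(h,h)$. The network then runs the following stage for $l=1,2,4,\dots$, as long as $l\le h$.

*Step 1 (Fitting).* Perform Steps 1 and 2 of Algorithm 3.1 at order $(l,l)$. The root rounds the entries of $\vartheta$ to multiples of $\sqrt{\mu/R}$ and sends the result $\vartheta'$ down the tree.

*Step 2 (Validation).* Each sensor tests whether $\|\vartheta'-\hat\theta_i^h\|^2_{V_i(h,h)}\le a_t$. If any test fails, go to the next stage.

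*Step 3 (Order estimation).* Let $\hat m$ be the least $k$ with $J(k,k)\le a_t$. Return the least $p$ with $J(p,\hat m)\le a_t$ and the least $q$ with $J(\hat m,q)\le a_t$.

**Theorem 4.1.** *Let Assumption 4.1 hold, and fix $m\ge1$. On all data, the stages with $l<2m$ together use at most*
$$(20+o(1))(n-1)\,m\log(R/\Lambda)$$
*bits. Uniformly over $\alpha$-regular plants with $m_0\le m$ and over inputs, the probability that $\mathcal A_t'$ occurs and these stages fail to return $(p_0,q_0)$ tends to zero.*

*Conversely, let $m\ge4$, $\alpha\le1/2$ and $\Lambda\le R^{1/4}$. Every protocol with error at most $\varepsilon$ on $\mathcal A'_t$ for these plants obeys the lower bound of Theorem 3.5 with $q^*=m$.*

*Proof.* The cost analysis in Theorem 3.2 did not require the model to be correct. The upward pass of stage $l$ therefore uses $(3+o(1))\,l\log(R/\Lambda)$ bits per link. Since $\|\vartheta\|=O(\sqrt{R/\mu})$, the downward pass uses $(2+o(1))\,l\log(R/\Lambda)$ bits per link. The powers of two below $2m$ sum to less than $4m$, which gives the stated cost.

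Assume $\mathcal A_t'$. By (2.1), outside an event of probability $o(1)$, we have $\|\hat\theta_i^h-\theta\|^2_{V_i(h,h)}=O(\mu)$ for all $i$.

If $l<m_0$, then $\vartheta'-\theta$ is supported on the model $(m_0,m_0)$ and has norm at least $\alpha$. Hence $\sum_i\|\vartheta'-\theta\|^2_{V_i(h,h)}\ge\alpha^2\Lambda$, and some test fails.

At the first stage with $l\ge m_0$, the proof of Theorem 3.2 gives $\|\vartheta-\theta\|_W^2=O(\mu)$, outside another event of probability $o(1)$. Rounding changes $\vartheta$ by $O(\sqrt\mu)$ in each $V_i$-norm, so all tests pass.

In Step 3, every candidate containing the true model has $J=O(\mu)$. Every candidate inside $(m_0,m_0)$ that omits a leading coefficient has $J\ge c\Lambda$. Thus $\hat m=m_0$, and the output is $(p_0,q_0)$.

For the converse, use the construction of Theorem 3.5 with $p^*=q^*=m$. Lemma 3.4 gives $r_t\le R$ and $\lambda_t(m,m)\ge\Lambda$ with probability tending to one. These imply $\mathcal A'_t$, so the same proof applies. ∎

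## 5. Conclusion

We determined, up to constant factors, how far the communication in the scheme of Gan and Liu can be reduced when a reliable answer is required at the horizon. With Gaussian noise, $q^*\ge4$, $p^*\le q^*$ and $\Lambda\le R^{1/4}$, finding the orders alone costs as much as passing a compressed least squares problem along every link of a spanning tree. For finite impulse response models with bounded inputs, the useful equations can be located cheaply, and the diameter governs the cost.

Three questions remain open here: the exact leading constants, the dependence on the graph when $\Lambda$ is a larger power of $R$, and the optimal cost for bounded inputs when $p^*>0$.

## References

[1] T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.* 10 (1982).

[2] S. Xie, Y. Zhang and L. Guo, Convergence of a distributed least squares, arXiv:1912.11686.

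[3] D. Gan and Z. Liu, Distributed order estimation of ARX model under cooperative excitation condition, arXiv:2110.09826.

[4] X. He, Y. Xing, J. Wu and K. H. Johansson, Event-triggered distributed estimation with decaying communication rate, arXiv:2103.06035.

[5] J. Ke, X. Lu, Y. Zhao and J.-F. Zhang, Signal-comparison-based distributed estimation under decaying average data rate communications, arXiv:2405.18694.

[6] S. Vempala, R. Wang and D. Woodruff, The communication complexity of optimization, arXiv:1906.05832.

[7] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff and G. Ye, Improving the bit complexity of communication for distributed convex optimization, STOC 2024, arXiv:2403.19146.

[8] H. Hatami, K. Hosseini and S. Lovett, Sign rank vs discrepancy, CCC 2020.

[9] M. Göös, N. Harms, F. K. Richter and A. Sofronova, No constant-cost protocol for point–line incidence, arXiv:2604.03805.

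[10] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, Improved algorithms for linear stochastic bandits, NIPS 2011.

[11] B. Barak, M. Braverman, X. Chen and A. Rao, How to compress interactive communication, *SIAM J. Comput.* 42 (2013).

[12] M. Braverman and A. Rao, Information equals amortized communication, *IEEE Trans. Inform. Theory* 60 (2014).

[13] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press, 1958.

[14] N. Nisan, The communication complexity of threshold gates, in *Combinatorics, Paul Erdős is Eighty*, vol. 1, 1993.

[15] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, An information statistics approach to data stream and communication complexity, *J. Comput. System Sci.* 68 (2004).

[16] M. Braverman and O. Weinstein, A discrepancy lower bound for information complexity, *Algorithmica* 76 (2016).

[17] A. Chattopadhyay, J. Radhakrishnan and A. Rudra, Topology matters in communication, FOCS 2014.
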